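# Periodic Sharing Is Asymptotically Exact and Finite Window Policies Are Near Optimal for Decentralized LQG Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letting the agents of a decentralized control system pool their information every $K$ steps gives a lower bound on the optimal cost without sharing. We prove that these bounds converge to that cost in the average cost linear quadratic Gaussian (LQG) problem, under only the standard assumptions of centralized LQG theory. The plant may be unstable, the dimensions and the number of agents are arbitrary, and policies may be nonlinear. Whenever the optimal cost is finite, agents who share nothing and erase their memory every $K$ steps come within $O(K^{-\alpha})$ of agents who share everything every $K$ steps, for some $\alpha>0$. If all agents can signal to one another through the plant, as is generic, the gap is $O(\log K/K)$. An example shows that this is sharp up to the logarithm. It follows that an optimal policy exists, and that the optimal cost and a near optimal finite window policy can be computed to any accuracy.

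**Keywords:** Decentralized stochastic control, information structures, LQG control, finite memory, average cost.

## I. Introduction and Problem Description

The LQG problem with one controller is solved by two Riccati equations. When several controllers do not share their measurements, each can use the plant to signal to the others, and linear policies need not be optimal [2]. Over an infinite horizon, even a general approximation theory has been missing. This paper provides one.

Consider $N$ agents and the system

$$x_{t+1}=Ax_t+\sum_{i=1}^N B^iu^i_t+w_t,\qquad y^i_t=H^ix_t+v^i_t,\tag{1}$$

with $x_t\in\mathbb R^n$. Symbols without the superscript $i$ are stacked over the agents. The noises $w_t\sim\mathcal N(0,W)$ and $v_t\sim\mathcal N(0,V)$ are mutually independent and i.i.d. The initial state is independent of them and has a finite second moment. The agents minimize

$$J(\gamma)=\limsup_{T\to\infty}\frac1T E^\gamma\sum_{t<T}c_t,\qquad c_t=x_t'Qx_t+u_t'Ru_t.\tag{2}$$

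The following is assumed throughout.

**Assumption I.1.** $R,V\succ0$ and $Q,W\succeq0$. The pairs $(A,B)$ and $(A,W^{1/2})$ are stabilizable. The pairs $(H,A)$ and $(Q^{1/2},A)$ are detectable.

### A. Information structures

Let $qK\le t<(q+1)K$. We compare three classes of Borel policies.

1. *Completely decentralized information structure (CDIS).* The action $u^i_t$ is a function of $y^i_{[0,t]}$, which also determines the agent's own past actions. The optimal cost is $J^*$.
2. *$K$-step periodic information sharing pattern (KSPISP).* Agent $i$ also knows $y_{[0,qK-1]}$ and $u_{[0,qK-1]}$. The optimal cost is $J^{\rm sh}_K$.
3. *$K$-step window policies.* Here $u^i_t=f^i_{t-qK}(y^i_{[qK,t]})$, with maps that do not depend on $q$. The optimal cost is $J^{\rm win}_K$.

Clearly $J^{\rm sh}_K\le J^*\le J^{\rm win}_K$.

### B. Literature Review and Contributions

Periodic sharing admits a centralized reduction [3], [4]. Mrani-Zentar and Yüksel [1] showed that, for fixed $K$ and bounded discounted costs, predictor stability allows the common information to be replaced by a finite window. This extends centralized results such as [5]. They motivate the KSPISP by the lower bounds it gives for the CDIS as $K$ grows [1, Remark I.1], but do not treat the CDIS itself.

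We ask whether these lower bounds become exact, and whether finite windows remain near optimal without any sharing. For bounded discounted costs both answers are immediate, since the cost after time $K$ is negligible. For (1)–(2) there are two obstacles. A nonlinear policy need not forget a wrong initial condition, even though the centralized predictor does. Moreover, an unstable plant can make a rare loss of coordination exponentially expensive.

Exact solutions of decentralized LQG problems are known for special structures, such as partially nested ones [6], [7]. Outside such structures, the closest infinite horizon result we know is due to Park and Sahai [8]. For scalar plants with two controllers, they show that linear policies can lose an unbounded factor, and they determine $J^*$ within a constant factor. For classes of finite horizon teams, optimal policies exist [9] and quantized policies are near optimal [10]. Those results are not uniform in the horizon. To our knowledge, it was not known in general whether finite memory policies approach $J^*$, or whether $J^*$ can be computed.

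We use several earlier ideas:

- Stabilization by linear signaling and periodic feedback is classical [11]–[13].
- Comparing initial conditions through concavity and domination appears in average cost partially observed control [14].
- Lemma II.3 is modeled on the higher integrability of minimizers in the calculus of variations [15].
- The restarts in Section III-D resemble the confirmation phase of feedback coding [16].
- The finite reduction in Section IV-B follows [10], [17].

### C. Statements of Main Results and an Example

Let $m_T$ be the infimum of $E\sum_{t<T}c_t$ over CDIS policies when $x_0=0$. This is the value of a finite horizon team problem. It is finite and nondecreasing in $T$, and $m_0=0$.

**Theorem I.2.** *If $J^*=\infty$, then $J^{\rm sh}_K\to\infty$. If $J^*<\infty$, there are $C,K_0<\infty$ and $\alpha>0$, depending only on the model matrices, such that for all $K\ge K_0$,*

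$$\frac{m_K}{K}\le J^{\rm sh}_K\le J^*\le J^{\rm win}_K\le \frac{m_K}{K}+\frac{C}{K^{\alpha}}.\tag{3}$$

The *signaling graph* has an edge $i\to j$, for $i\ne j$, if $H^jA^kB^i\neq0$ for some $k\ge0$. It is strongly connected for an open dense set of plants.

**Theorem I.3.** *If the signaling graph is strongly connected, then $J^*<\infty$ and (3) holds with $C\log K/K$ in place of $C/K^\alpha$.*

**Proposition I.4.** *There is a system with two agents, $n=3$ and a strongly connected signaling graph for which $J^*-J^{\rm sh}_K\ge 1/(2K)$ for all $K\ge1$.*

**Theorem I.5.**

*(a) If $J^*<\infty$, an optimal CDIS policy exists. The value $J^*=\lim_T m_T/T$ does not depend on the law of $x_0$. It is also the limit of the normalized optimal finite horizon and discounted costs.*

*(b) There is an algorithm that, given rational model matrices satisfying Assumption I.1 and a rational $\varepsilon>0$, decides whether $J^*<\infty$. If so, it returns $J^*$ to within $\varepsilon$ and an $\varepsilon$-optimal window policy, given by linear maps and finite tables.*

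**Remark I.6.** The optimal cost under $K$-step delayed sharing lies between $J^{\rm sh}_K$ and $J^*$, so it obeys the same convergence bounds.

The main step is Proposition III.1. It converts a policy that is near optimal from the known state $0$ into one policy that is near optimal from every unknown initial state. Such policies can be concatenated.

### D. Notation and Preliminaries

A matrix is *stable* if its spectral radius is below one. Constants $C$ depend only on the model matrices and may change from line to line. We write $a\lesssim b$ for $a\le Cb$. One $\rho\in(0,1)$, close enough to one, serves in all exponential bounds.

Unless stated otherwise, a policy is a CDIS policy. To *run* a policy from some time means to apply it to the measurements from that time on, with its clock reset. We write $P_x,E_x$ when $x_0=x$, and set

$$\xi_t=(w_t,v_t),\qquad \mathcal F_t=\sigma(x_0,\xi_{[0,t-1]}),\qquad \mathcal Y_t=\sigma(y_{[0,t]}).$$

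For a horizon $T$, let

$$Z=\sum_{t<T}c_t,\qquad \Xi=|x_0|^2+\sum_{t<T}|\xi_t|^2,\qquad J_T(x,\gamma)=E^\gamma_xZ.$$

*1) Detectability.* Choose $L_1,L_2$ with $A-L_1Q$ and $A-L_2H$ stable. Rewriting (1) with these matrices gives, for arbitrary inputs,

$$|x_t|\lesssim\rho^t|x_0|+\sum_{s<t}\rho^{t-s}\big(\sqrt{c_s}+|\xi_s|\big),\tag{4}$$

$$|x_t|\lesssim\rho^t|x_0|+\sum_{s<t}\rho^{t-s}\big(|y_s|+|u_s|+|\xi_s|\big).\tag{5}$$

*2) Kalman filtering.* Put $\Sigma_0=0$, $z^x_0=x$, and

$$\Omega_t=H\Sigma_tH'+V,\qquad \Gamma_t=\Sigma_tH'\Omega_t^{-1},\qquad F_t=A(I-\Gamma_tH),$$

$$\Sigma_{t+1}=F_t\Sigma_tA'+W,\qquad z^x_{t+1}=F_tz^x_t+A\Gamma_ty_t+Bu_t.$$

We use two standard facts [18], [19].

**(K1)** Suppose each $u_t$ is a Borel function of $y_{[0,t]}$. Under $P_x$, the vectors $\Omega_t^{-1/2}(y_t-Hz^x_t)$ are i.i.d. standard Gaussian. Given $\mathcal Y_{t-1}$, the state $x_t$ has law $\mathcal N(z_t^x,\Sigma_t)$. Given $\mathcal Y_t$, it has mean $z^x_t+\Gamma_t(y_t-Hz^x_t)$ and covariance $(I-\Gamma_tH)\Sigma_t$.

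**(K2)** Suppose $V\succ0$ and $(A,W^{1/2})$ is stabilizable. Then $\Sigma_t$ is nondecreasing, and it is bounded if and only if $(H,A)$ is detectable. In that case $F_t$ converges to a stable matrix, so

$$\|F_{t-1}\cdots F_s\|\lesssim\rho^{t-s}.\tag{6}$$

*3) Signaling.* Write $\det(zI-A)=\sum_{k=0}^n\chi_kz^{n-k}$. By the Cayley–Hamilton theorem,

$$\bar y^j_t:=\sum_{k=0}^n\chi_ky^j_{t-k}=\sum_{i=1}^N\sum_{l=1}^nD^{ji}_lu^i_{t-l}+\bar\xi^j_t,\tag{7}$$

where $D_l^{ji}=\sum_{k<l}\chi_kH^jA^{l-1-k}B^i$ and $\bar\xi^j_t$ is a fixed linear function of $\xi_{[t-n,t]}$. The state does not appear in (7).

If $i\to j$, take the least $l$ with $H^jA^{l-1}B^i\ne0$. Then $l\le n$ and $D^{ji}_l\neq0$. Fix $e$ with $D^{ji}_le\ne0$. A *pulse of size $a$* on this edge, in the *slot* $[t-n,t]$, adds $ae$ to $u^i_{t-l}$.

## II. Supporting Results: Lower Bounds, Linear Stabilization, and Energy Caps

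### A. A lower bound from every state

**Lemma II.1.** *We have $J_T(x,\gamma)\ge m_T$ for all $x$ and $\gamma$. Consequently, every policy satisfies*

$$E\Big[\sum_{s=t}^{t+T-1}c_s\,\Big|\,\mathcal F_t\Big]\ge m_T.\tag{8}$$

*Moreover, $J^{\rm sh}_K\ge m_K/K$.*

**Proof.** We may assume that the cost is finite. Since $R\succ0$, all inputs and states are then square integrable. Let $\bar x_t,\bar u_t$ be their means. The centered process $(x_t-\bar x_t,u_t-\bar u_t)$ is the trajectory from $0$ under the admissible policy

$$\tilde\gamma^i_t(\tilde y^i_{[0,t]})=\gamma^i_t\big((\tilde y^i_s+H^i\bar x_s)_{s\le t}\big)-\bar u^i_t.$$

Centering does not increase a nonnegative quadratic cost, which proves the first claim.

Given $\mathcal F_t$, the state $x_t$ and all earlier measurements are constants, and the future noise keeps its law. The continuation is therefore a CDIS policy from a fixed state, which gives (8). The same argument applies to a KSPISP policy on each interval $[qK,(q+1)K)$. ∎

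### B. Linear stabilization

**Lemma II.2.** *Exactly one of the following holds, and for rational data it is decidable which.*

*(a) $m_T/T\to\infty$.*

*(b) For some $p$, there is a linear $p$-step window policy $\mathcal L$ under which $|x_p|\le|x_0|/2$ in the absence of noise.*

*Case (b) holds if the signaling graph is strongly connected.*

The proof is in the Appendix. In case (a), Lemma II.1 gives $J^{\rm sh}_K\to\infty$ and $J^*=\infty$. From now on we assume case (b).

Every policy can be written as

$$u^i_t=(\mathcal L^iy^i)_t+d^i_t,$$

where the *deviation* $d^i_t$ is a function of $y^i_{[0,t]}$. The loop closed by $\mathcal L$ is an exponentially stable periodic linear system with inputs $d$ and $\xi$. Hence

$$|x_t|+|y_t|+|u_t|\lesssim\rho^t|x_0|+\sum_{s\le t}\rho^{t-s}\big(|d_s|+|\xi_s|\big).\tag{9}$$

Let $S=\max_i\sum_{t<T}|d^i_t|^2$. Squaring and summing (4) and (9), and using $d=u-\mathcal Ly$, gives the pathwise bounds

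$$S\le C_1(Z+\Xi),\qquad Z\le C_1(S+\Xi).\tag{10}$$

Under $\mathcal L$ itself, there is a constant $\bar c$ such that, for all $t$,

$$J_t(x,\mathcal L)\le\bar c\,t+C|x|^2,\qquad E_x|x_t|^2\lesssim1+\rho^{2t}|x|^2.\tag{11}$$

In particular, $m_T\le\bar c\,T$ and $J^*<\infty$.

### C. Energy caps

For a policy $\gamma$ and $s>0$, define the *capped policy* $\gamma^s$ as follows. Agent $i$ computes the deviations prescribed by $\gamma$ from its measurements. It applies the deviation $d^i_t$ if $\sum_{k\le t}|d^i_k|^2\le s$, and the deviation zero otherwise.

The agents need not reach their caps at the same time. Still, (10) bounds the cost of $\gamma^s$ by $C_1(s+\Xi)$ on every sample path. The next lemma shows that this protection is cheap for a near optimal policy.

**Lemma II.3.** *There is $\eta>0$ such that the following holds. If $|x|^2\le T$, $D\ge1$ and $J_T(x,\gamma)\le m_T+D$, then for all $s\ge T$,*

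$$J_T(x,\gamma^s)\le m_T+C\big(D+T(T/s)^\eta\big).$$

**Proof.** Drive $\gamma$ and $\gamma^\sigma$ by the same noise. Let $Z$ and $S$ refer to $\gamma$, and let $Z^\sigma$ be the cost of $\gamma^\sigma$. The trajectories coincide on $\{S\le\sigma\}$. By (10),

$$Z^\sigma-Z\le\big(C_1\sigma+(C_1+1)\Xi-S/C_1\big)\mathbf 1_{\{S>\sigma\}}.$$

Choose $\sigma_0=C_0T\ge E_x\Xi+T$. For $\sigma\ge\sigma_0$ we have $E_x(\Xi-\sigma)^+\le\operatorname{Var}(\Xi)/T\lesssim1$. Put $g(\sigma)=E_x(S-\sigma)^+$. Since $\Xi\le\sigma+(\Xi-\sigma)^+$,

$$-D\le J_T(x,\gamma^\sigma)-J_T(x,\gamma)\le C_2\sigma P_x(S>\sigma)+C_2-g(\sigma)/C_1.\tag{12}$$

The left inequality is Lemma II.1.

The function $g$ is Lipschitz, with $g'(\sigma)=-P_x(S>\sigma)$ almost everywhere. Set $\eta=1/(C_1C_2)$ and $C_3=C_1(1+C_2)$. Then (12) gives $\sigma g'\le-\eta(g-C_3D)$, so $\sigma^\eta(g(\sigma)-C_3D)$ is nonincreasing on $[\sigma_0,\infty)$. Since $g(\sigma_0)\le E_xS\lesssim T+D$,

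$$g(\sigma)\lesssim D+T(T/\sigma)^\eta\qquad(\sigma\ge\sigma_0).$$

For $s\ge2\sigma_0$, insert $sP_x(S>s)\le2g(s/2)$ into the right side of (12) with $\sigma=s$. For $T\le s<2\sigma_0$, the bound $J_T(x,\gamma^s)\lesssim T$ suffices. ∎

## III. Near Optimality from an Unknown Initial State

**Proposition III.1.** *There is $\alpha\in(0,1/2]$ such that, with $\Delta_T=1+T^{1-\alpha}$, every horizon $T$ admits a policy $\pi_T$ satisfying*

$$J_T(x,\pi_T)\le m_T+C\big(\Delta_T+|x|^2\big)\qquad\text{for all }x\in\mathbb R^n.\tag{13}$$

*If the signaling graph is strongly connected, this holds with $\Delta_T=\log(T+3)$.*

The proof occupies this section.

### A. Regular horizons and a reference policy

Call $T$ *regular* if $m_T-m_{T-t}\le\bar c\,t$ for $0\le t\le T$. It suffices to treat regular horizons. Indeed, let $T'$ minimize $m_k-\bar c\,k$ over $0\le k\le T$. Then $T'$ is regular, and

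$$m_{T'}+\bar c\,(T-T')\le m_T.$$

Run $\mathcal L$ for $T-T'$ steps and then run $\pi_{T'}$. By (11), this policy satisfies (13). Horizons below any fixed constant are handled by $\mathcal L$ alone. We therefore assume that $T$ is regular and large.

Fix an integer $b\ge\max(2,1+1/\eta)$. Applying Lemma II.3 at $x=0$, with $D=1$ and $s=T^b$, gives a *reference policy* $\gamma$ such that

$$J_T(0,\gamma)\le m_T+C,\qquad S\le T^b\ \text{ on every measurement sequence}.\tag{14}$$

Let $\ell$ be the least integer with $\rho^\ell\le T^{-2b-4}$. Thus $\ell\lesssim\log T$.

A *reset* is a run of $\mathcal L$ for $\ell$ steps. From state $x$ its expected cost is at most $C(|x|^2+\log T)$. If $|x|\le T^{2b}$, its final state $X$ is Gaussian with bounded mean and covariance, by (9). Hence there is a constant $\kappa>0$ with

$$E\,e^{\kappa|X|^2}\le C.\tag{15}$$

### B. Predictor stability and change of measure

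In this subsection the agents use $\gamma$. Set

$$\nu_t=\Omega_t^{-1/2}(y_t-Hz^0_t),\qquad \mu_t=\Omega_t^{-1/2}H(z^x_t-z^0_t).$$

Since $z_t^x-z_t^0=F_{t-1}\cdots F_0x$, the vector $\mu_t$ is deterministic. By (6),

$$|\mu_t|\lesssim\rho^t|x|,\qquad |\nu_t|\lesssim\max_{s\le t}\big(|y_s|+|u_s|\big).\tag{16}$$

The sequences $y_{[0,t]}$ and $\nu_{[0,t]}$ determine each other. By (K1), the $\nu_t$ are independent $\mathcal N(\mu_t,I)$ under $P_x$. The law of $y_{[0,t]}$ under $P_x$ therefore has density

$$\Lambda_t=\exp\sum_{s\le t}\big(\mu_s'\nu_s-\tfrac12|\mu_s|^2\big)\tag{17}$$

with respect to its law under $P_0$.

Let $\hat c^x_t=E_x[c_t\mid\mathcal Y_t]$, viewed as the function of $y_{[0,t]}$ given by (K1). Only the conditional mean of the state depends on $x$. Hence

$$\big|\sqrt{\hat c^x_t}-\sqrt{\hat c^0_t}\big|\lesssim\rho^t|x|,\qquad \hat c^x_t\le2\hat c^0_t+C\rho^{2t}|x|^2.\tag{18}$$

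Define the excess future cost

$$r=E_0\Big[\sum_{t=\ell+1}^{T-1}c_t\,\Big|\,\mathcal Y_\ell\Big]-m_{T-\ell-1}.$$

The next lemma shows that a change of initial state reweights only this small nonnegative quantity. The main term $m_T$ is not inflated.

**Lemma III.2.** *We have $r\ge0$, $E_0r\lesssim\log T$, and*

$$E_0\sum_{s\le t}\big(c_s+|y_s|^2+|u_s|^2\big)\lesssim1+t\qquad(t<T).\tag{19}$$

*For $|x|\le T$ and $\mathcal A\in\mathcal Y_\ell$,*

$$E_x\Big[\mathbf 1_{\mathcal A}\sum_{t=\ell+1}^{T-1}c_t\Big]\le m_TP_x(\mathcal A)+E_0[\mathbf 1_{\mathcal A}\Lambda_\ell\, r]+C.\tag{20}$$

**Proof.** Since $\mathcal Y_\ell\subset\mathcal F_{\ell+1}$, (8) gives $r\ge0$. By (14) and regularity,

$$E_0\sum_{s\le t}c_s+\Big(E_0\sum_{s=t+1}^{T-1}c_s-m_{T-t-1}\Big)\le\bar c\,(t+1)+C.$$

Both terms on the left are nonnegative. This bounds $E_0r$ and, together with (4), proves (19).

Now let $|x|\le T$, and let $\|\cdot\|$ be the norm of $L^2(P_x)$. By (10) and (14), $\|\hat c^x_t\|\le\|Z\|\lesssim T^b$. Then (18) gives

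$$\|\hat c^0_t\|\lesssim T^b,\qquad E_x|\hat c^x_t-\hat c^0_t|\lesssim\rho^tT^b.$$

Thus the left side of (20) is at most $E_x[\mathbf 1_{\mathcal A}\hat Z]+C$, where $\hat Z=\sum_{t=\ell+1}^{T-1}\hat c^0_t$.

By (17),

$$\|1-\Lambda_\ell/\Lambda_{T-1}\|^2=\exp\Big(\sum_{s=\ell+1}^{T-1}|\mu_s|^2\Big)-1\lesssim\rho^{2\ell}T^2.$$

The Cauchy–Schwarz inequality now yields

$$E_x[\mathbf 1_{\mathcal A}\hat Z]-E_0[\mathbf 1_{\mathcal A}\Lambda_\ell\hat Z]=E_x\big[\mathbf 1_{\mathcal A}\hat Z\,(1-\Lambda_\ell/\Lambda_{T-1})\big]\lesssim\rho^\ell T^{b+2}\le1.$$

Finally, $E_0[\hat Z\mid\mathcal Y_\ell]\le m_T+r$ and $E_0[\mathbf 1_{\mathcal A}\Lambda_\ell]=P_x(\mathcal A)$. ∎

### C. Arbitrary signaling graphs

Let $Y=r+2\sum_{t\le\ell}\hat c^0_t$. Then $Y\ge0$, $E_0Y\lesssim\log T$ and $E_0Y^2\lesssim T^{2b+2}$. For $|x|\le T$, (18) and (20) give

$$J_T(x,\gamma)\le m_T+E_0[\Lambda_\ell Y]+C(1+|x|^2).$$

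By (16) and (17), $E_0\Lambda_\ell^k\le e^{Ck^2|x|^2}$. Take $k=8b+14$, and choose $\delta\in(0,1]$ so that this moment is at most $T$ whenever $|x|^2\le\delta\log T$. For such $x$,

$$E_0\big[\Lambda_\ell^2\mathbf 1_{\{\Lambda_\ell>T^{1/4}\}}\big]\le T^{1-(k-2)/4}=T^{-2b-2}.$$

Splitting at $\Lambda_\ell=T^{1/4}$ and using Cauchy–Schwarz gives $E_0[\Lambda_\ell Y]\lesssim T^{1/4}\log T$. Therefore

$$J_T(x,\gamma)\le m_T+C\sqrt T\qquad\text{whenever }|x|^2\le\delta\log T.$$

We can now apply Lemma II.3 at each of these states, with a much smaller cap. Put $\epsilon=\min(1,\kappa\delta/4)$ and $s=\lceil T^{1+\epsilon}\rceil$. Then

$$J_T(x,\gamma^s)\le m_T+C\big(\sqrt T+T^{1-\epsilon\eta}\big)\qquad\text{whenever }|x|^2\le\delta\log T.$$

For all other $x$, we use $J_T(x,\gamma^s)\lesssim s+|x|^2$, which follows from (10).

Let $\pi_T$ be a reset followed by $\gamma^s$, stopped after $T$ steps in total. Stopping can only lower the cost. If $|x|\le T^{2b}$, then (15) gives

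$$E\big[(s+|X|^2)\mathbf 1_{\{|X|^2>\delta\log T\}}\big]\lesssim sT^{-\kappa\delta/2}\lesssim T^{1-\epsilon}.$$

Hence (13) holds with $\alpha=\min(1/2,\epsilon,\epsilon\eta)$. If $|x|>T^{2b}$, the whole expected cost is at most $C(s+|x|^2)\lesssim|x|^2$. This proves the first part of Proposition III.1.

### D. Strongly connected signaling graphs

Here the agents can reject a bad start and try again together. Define

$$M_t=\max_i\big(|y^i_t|+|u^i_t|\big),\qquad \theta_t=\min\big(\bar\theta\rho^{-t/2},T^b\big).$$

Along a run of $\gamma$, let $\tau$ be the first $t<T$ with $M_t>\theta_t$, and let $\tau=\infty$ if there is none. By (19),

$$P_0(\tau\le\ell)\lesssim\sum_{t\le\ell}\frac{1+t}{\theta_t^2}\lesssim\bar\theta^{-2}+\ell^2T^{-2b}.$$

Fix the constant $\bar\theta\ge1$ so that $P_0(\tau\le\ell)\le1/2$ for large $T$. Note that $\theta_t=T^b$ for $t\ge\ell$.

**Lemma III.3.** *Let $U=\sum_{t<\min(\tau,T)}c_t$ and $U'=\theta_\tau^2\mathbf 1_{\{\tau\le\ell\}}$. For all $x$,*

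$$P_x(\tau>\ell)\ge\tfrac12e^{-C(1+|x|^2)},\qquad E_xU'\le Ce^{C|x|}\log T.$$

*For $|x|\le T$,*

$$E_xU\le m_TP_x(\tau>\ell)+Ce^{C|x|}\log T.$$

**Proof.** On $\{\tau>t\}$, (16) gives $\sum_{s\le t}|\mu_s||\nu_s|\lesssim|x|\sum_s\rho^{s/2}\lesssim|x|$. Thus

$$e^{-C(1+|x|^2)}\le\Lambda_t\le e^{C|x|}\qquad\text{on }\{\tau>t\}.\tag{21}$$

The lower bound proves the first claim.

The upper bound in (21) also holds on $\{\tau=t,\ |\nu_t|\le\rho^{-t}\}$. Hence, by Markov's inequality,

$$\theta_t^2P_x(\tau=t)\le e^{C|x|}E_0M_t^2+C\theta_t^2\rho^{2t}(1+|x|^2).$$

Summing over $t\le\ell$ and using (19) bounds $E_xU'$.

For $t\le\ell$, (18) and (21) give

$$E_x[c_t\mathbf 1_{\{\tau>t\}}]\le2e^{C|x|}E_0c_t+C\rho^{2t}|x|^2.$$

These terms are summed using (19). The terms of $U$ with $t>\ell$ are bounded by (20) with $\mathcal A=\{\tau>\ell\}$, together with (21) and $E_0r\lesssim\log T$. ∎

*1) The protocol.* Let $h$ be a constant multiple of $\sqrt{\log T}$, large enough that the event

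$$G=\{|\xi_t|\le h\text{ for all }t<T\}$$

satisfies $P(G^c)\le T^{-8b}$.

The agents proceed in *rounds* until time $T$. A round is a reset followed by a *trial*, which has its own clock. During a trial, agent $i$ computes the action $\gamma^i_t$ from its measurements in that trial. At the first time that $|y^i_t|+|\gamma^i_t|>\theta_t$, the agent *objects*. Its *ordinary input* is $\gamma^i_t$ before that time and zero from that time on. So ordinary inputs never exceed $\theta_t$ in norm.

Objections are broadcast by pulses added to the ordinary inputs. Divide the trial into frames of a fixed length $f\ge1$. A frame passes $N$ times through the list of edges, giving each edge its own slot on each pass. The rules are as follows.

- An agent is *alerted* at the start of a frame if it objected before that frame.
- In a slot $[t-n,t]$ for the edge $i\to j$, an alerted agent $i$ sends a pulse of size $C_5(\theta_t+h)$.
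- At the end of that slot, agent $j$ becomes alerted if $|\bar y^j_t|>C_4(\theta_t+h)$.
- At the end of a frame, every alerted agent starts a new round.

Choose $C_4$ so that, on $G$, the ordinary inputs and the noise contribute at most $C_4(\theta_t+h)$ to (7). Choose $C_5$ so that a pulse contributes more than twice this amount.

On $G$, every pulse is then detected and there are no false detections. By strong connectivity, each frame ends with all agents alerted or with none. The agents therefore stay synchronized. Each trial coincides with a run of $\gamma$ before time $\tau$, and it ends within $2f$ steps after $\tau$. Off $G$, each agent follows the same rules using its own clock.

*2) The cost on $G$.* Let $|x|\le T^{2b}$ and work on $G$. Suppose a round starts from a state of norm at most $T^{2b}$. By (9), its trial starts from a state of norm at most $Ch$. By (9) and (14), a run of $\gamma$ from there has $M_t\le C(T^{b/2}+h)<T^b$. So a first objection can occur only with $\tau\le\ell$.

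In that case (5) gives $|x_\tau|\lesssim\theta_\tau+h$. The remaining steps of the trial number at most $2f$ and have inputs of norm at most $C(\theta_\tau+h)$. Their cost, and the squared norm of the final state, are therefore at most $C(\theta_\tau^2+h^2)$. In particular, the next round again starts from a state of norm at most $T^{2b}$.

Let $G_j$ be the event that round $j$ starts before time $T$ and that $|\xi_t|\le h$ at all earlier times. On $G_j$, let $\Xi_j$ be the sum of $|\xi_t|^2$ over its reset, and let $X_j$ be the state after that reset. Define $\tau_j,U_j,U_j'$ from an uninterrupted run of $\gamma$ from $X_j$, driven by the same noise and continued beyond time $T$ if needed.

By (9), the cost of a reset is at most a constant times the sum of $\Xi_j$ and the squared norm of its initial state. Consequently,

$$Z\mathbf 1_G\le C|x|^2+\sum_j\mathbf 1_{G_j}\Big(U_j\mathbf 1_{\{|X_j|\le T\}}+C\big(U'_j+h^2+\Xi_j\big)\Big).\tag{22}$$

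The event $G_j$ is determined when round $j$ starts, and the later noise is independent of that past. Thus (15) holds conditionally for $X_j$, and Lemma III.3 applies conditionally on $X_j$.

The pathwise bounds above use only the noise up to the time in question, so

$$G_{j+1}\subset G_j\cap\{\tau_j\le\ell\}.$$

This has two consequences. First, the events $G_j\cap\{\tau_j>\ell\}$ are disjoint, so the term $m_T$ is charged at most once. Second, Lemma III.3 and Jensen's inequality give $P(G_{j+1})\le(1-1/C)P(G_j)$, so $\sum_jP(G_j)\le C$. Taking expectations in (22) yields

$$E_x[Z\mathbf 1_G]\le m_T+C\big(\log T+|x|^2\big).\tag{23}$$

*3) The cost off $G$.* There are at most $T$ rounds. For $|x|\le T^{2b}$, the pathwise bounds above give $Z\lesssim|x|^2+T^{2b+1}$ on $G$. By (10), the protocol then has $S\le s:=C_6T^{4b}$ on $G$.

Let $\pi_T$ be the protocol capped at $s$. For $|x|\le T^{2b}$, the cap has no effect on $G$. By (10) and Cauchy–Schwarz, the expected cost on $G^c$ is at most

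$$C_1E_x[(s+\Xi)\mathbf 1_{G^c}]\lesssim T^{4b}P(G^c)^{1/2}\le1.$$

With (23), this gives (13). For $|x|>T^{2b}$, (10) gives $J_T(x,\pi_T)\lesssim s+|x|^2\lesssim|x|^2$. This completes the proof of Proposition III.1. ∎

## IV. Finite Window Policies: Near Optimality, Existence, and Computation

### A. Proofs of Theorems I.2 and I.3

Case (a) of Lemma II.2 and the lower bound in (3) were settled in Section II. To concatenate the policies $\pi_T$, we must bound their final states.

Starting from $0$, run $\mathcal L$ for $k$ steps and then $\pi_{T-k}$. This shows that

$$m_T\le\bar c\,k+m_{T-k}+C\Delta_T\qquad(1\le k\le T).$$

The first $T-k$ steps of $\pi_T$ cost at least $m_{T-k}$, by Lemma II.1. Subtracting this from (13) gives $E_xc_{T-k}\lesssim k+\Delta_T+|x|^2$. By (4),

$$E_x|x_T|^2\lesssim|x|^2+\sum_{k=1}^T\rho^k\big(1+E_xc_{T-k}\big)\lesssim\Delta_T+|x|^2.$$

Follow $\pi_T$ by $k_0$ steps of $\mathcal L$, where $k_0$ is a large constant, and put $K=T+k_0$. By (11), the resulting $K$-step block $\pi$ satisfies

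$$J_K(x,\pi)\le m_K+C(\Delta_K+|x|^2),\qquad E_x|x_K|^2\le\tfrac12|x|^2+C\Delta_K.\tag{24}$$

Repeating this block gives a $K$-step window policy. By (24), it has $\limsup_qE|x_{qK}|^2\lesssim\Delta_K$, and its average cost is at most $(m_K+C\Delta_K)/K$. The two choices of $\Delta_K$ give the two theorems. ∎

### B. Proof of Theorem I.5

*(a)* By (3), $J^*=\lim_Tm_T/T$, which does not involve the law of $x_0$. Run the blocks (24) with lengths $K_q=K_0+q$. The second moment of the state at the start of block $q$ is at most $E|x_0|^2+C\Delta_{K_q}$. Hence that block costs at most $K_qJ^*+o(K_q)$.

The first $T$ steps of this policy therefore cost at most $TJ^*+o(T)$. Every policy pays at least $m_T=TJ^*-o(T)$. This proves optimality and the finite horizon limit. The discounted limit follows from the same two bounds and the identity

$$(1-\beta)\sum_{t\ge0}\beta^tEc_t=(1-\beta)^2\sum_{T\ge1}\beta^{T-1}\sum_{t<T}Ec_t.$$

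*(b)* Finiteness is decidable by Lemma II.2. Suppose $J^*<\infty$.

We first check that the constants are computable. The policy $\mathcal L$ is obtained by rational linear algebra, and rational $L_1,L_2$ can be found by search. An exponential bound for a stable matrix is found by taking powers until the norm is below one. For (6), the sequence $\Sigma_t$ increases to the stabilizing Riccati solution, which has computable algebraic entries. By monotonicity, one can find a time after which all $F_t$ are contractions in one fixed norm. All remaining constants in Sections II, III-A to III-C and IV-A come from these and from Gaussian moments through the displayed estimates.

Next we compute $m_T$ to within a constant, together with a policy satisfying (14). Fix a deterministic deviation sequence $d$, and let $x_0=0$ and $u=\mathcal Ly+d$. Then $y=y_{[0,T-1]}$ is Gaussian, with mean linear in $d$ and a fixed nonsingular covariance. Let $\Phi(y,d)$ be its density multiplied by $E[Z\mid y]$. This is an explicit quadratic polynomial times a Gaussian density.

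For any policy, the density of $y$ given $w$ is the product over $t$ of the $\mathcal N(0,V)$ densities at $y_t-Hx_t$. The policy enters this product and $Z$ only through the value $d(y)$. Hence

$$J_T(0,\gamma)=\int\Phi(y,d(y))\,dy.$$

On $|d|^2\le NT^b$, the function $\Phi$ and its gradient have a computable Gaussian envelope in $y$. We can therefore compute a box divided into equal cubes, a grid for $d$, and a rational valued function $\tilde\Phi$ such that

$$\int\sup_{|d|^2\le NT^b}\big|\Phi(y,d)-\tilde\Phi(y,[d])\big|\,dy\le1.$$

Here $[d]$ rounds each coordinate toward zero, and $\tilde\Phi(\cdot,[d])$ is constant on each cube and zero outside the box.

Take a policy satisfying (14). Write $y$ as the corner of its cube plus an offset. The $\tilde\Phi$-cost is an average over offsets, so some fixed offset does at least as well as the average. With that offset, $[d^i_t]$ becomes a finite table indexed by the quantized values of $y^i_{[0,t]}$. Set $d^i=0$ once $y^i$ leaves the box. The bound $S\le T^b$ is preserved.

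Exhaustive search over the tables with $S\le T^b$ thus returns a policy satisfying (14), and a number within a known constant of $m_T$. Taking $K$ large in (3) gives $J^*$ to within $\varepsilon$.

To obtain the policy, choose $T'$ in Section III-A using the computed values of $m_k$. This adds only a constant to the two inequalities required of $T'$, and so changes only the constants in the proof. The constructions of Sections III-C and IV-A then use only $\mathcal L$ and a capped table. ∎

## V. An Example: The Rate Cannot Be Faster than $1/K$

**Proof of Proposition I.4.** Let $x_t=(\zeta_t,\phi_t,\psi_t)$ and $x_0=0$, and let $Q,R,W,V$ be identity matrices. Consider

$$\zeta_{t+1}=\zeta_t+u^2_t+w_{1,t},\qquad\phi_{t+1}=u^1_t+w_{2,t},\qquad\psi_{t+1}=\phi_t+w_{3,t},$$

$$y^1_t=\zeta_t+v^1_t,\qquad y^2_t=\psi_t+v^2_t.$$

Assumption I.1 holds, and both signaling edges are present.

Let $\omega=(1+\sqrt5)/2$ and $e_t=\zeta_t+\omega u^2_t$. Since $\omega^2=1+\omega$, completing the square gives

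$$E\sum_{t<T}\big(|\zeta_t|^2+|u^2_t|^2\big)=\omega T-\omega E|\zeta_T|^2+\sum_{t<T}E|e_t|^2.\tag{25}$$

Take a window policy $\gamma$ from Section IV-A with $J(\gamma)\le J^*+\varepsilon$. By (24), its states have bounded second moments.

Let $\check\nu_t$ be the normalized innovations of the Gaussian process

$$\check y_t=y^1_t-\sum_{s<t}u^2_s=\sum_{s<t}w_{1,s}+v^1_t.$$

Signals from agent 1 take two steps to reach agent 2. By induction, $u^2_{[0,t]}$ is a function of $\check y_{[0,t-2]}$ and the noises $w_2,w_3,v^2$. It is therefore independent of $\check\nu_{t-1}$. For $t\ge2$, it follows that

$$a_t:=E[e_t\check\nu_{t-1}]=\frac{\sigma_{t-1}}{\sqrt{1+\sigma_{t-1}}}\ge\frac1{\sqrt2},$$

where $\sigma_{t-1}\ge1$ is the variance of $\sum_{s<t-1}w_{1,s}$ given $\check y_{[0,t-2]}$.

Under the KSPISP, both agents know $\check\nu_{t-1}$ whenever $K$ divides $t$. Let agent 2 add a correction $\tilde u_t$, defined by $\tilde\zeta_0=0$, $\tilde\zeta_{t+1}=\tilde\zeta_t+\tilde u_t$, and

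$$\tilde\zeta_t+\omega\tilde u_t=-a_t\check\nu_{t-1}\mathbf 1_{\{t\ge2,\ K\mid t\}}.$$

Agent 1 subtracts $\tilde\zeta_t$ from its measurements before applying $\gamma^1$. Then $u^1,\phi,\psi$ and $y^2$ are unchanged.

At each sharing time $t\ge2$, the term $E|e_t|^2$ falls by $a_t^2\ge1/2$. At other times it is unchanged. The terminal term in (25) is bounded under $\gamma$ and nonpositive under the new policy. Hence $J^{\rm sh}_K\le J^*+\varepsilon-1/(2K)$. Let $\varepsilon\to0$. ∎

## VI. Conclusion

For LQG systems satisfying Assumption I.1, periodic sharing and finite window policies approach the completely decentralized optimal cost from opposite sides. When that cost is finite, solving the infinite horizon problem to accuracy $\varepsilon$ reduces to finite team problems whose horizon is polynomial in $1/\varepsilon$ for a fixed model. Under strong connectivity, a horizon of order $\varepsilon^{-1}\log(1/\varepsilon)$ suffices.

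The algorithm uses exhaustive search, and we make no claim of efficiency. The proofs use both $R\succ0$ and $V\succ0$, so they do not cover singular problems. We leave open whether the logarithm in Theorem I.3 can be removed, and whether $\alpha$ can be taken independent of the model for arbitrary signaling graphs.

## Appendix: Proof of Lemma II.2

The construction of $\mathcal L$ is a version of the classical arguments of [11]–[13].

List the strongly connected components of the signaling graph as $I_1,\dots,I_{\bar k}$, with no edge from a later component to an earlier one. Define the $A$-invariant subspaces

$$\mathcal R_k=\sum_{i\in I_k}\sum_{l\ge0}\operatorname{im}A^lB^i,\qquad \mathcal U_k=\bigcap_{i\in I_k}\bigcap_{l\ge0}\ker H^iA^l,$$

$$\mathcal V_0=\mathbb R^n,\qquad\mathcal V_k=\mathcal V_{k-1}\cap\mathcal U_k,\qquad\mathcal W_k=\mathcal V_k+\mathcal R_k.$$

The ordering gives $\mathcal R_k\subset\mathcal V_{k-1}$. We therefore have a chain

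$$\mathcal V_0\supset\mathcal W_1\supset\mathcal V_1\supset\dots\supset\mathcal W_{\bar k}\supset\mathcal V_{\bar k}.$$

By detectability, $A$ is stable on $\mathcal V_{\bar k}$. Consider the condition

$$A\text{ is stable on }\mathcal V_{k-1}/\mathcal W_k\text{ for every }k.\tag{26}$$

It is decidable for rational data. If $\bar k=1$, it follows from the stabilizability of $(A,B)$.

*Suppose (26) holds.* Work without noise, and let only the agents in $I_k$ act. They first wait $n$ steps, so that agent $i$ learns $(H^iA^lx_0)_{l<n}$. By (7), a single pulse transmits a real number along an edge, with linear encoding and decoding. After finitely many slots, every agent in $I_k$ knows $x_0$ modulo $\mathcal U_k$, and hence knows all the pulses that were sent.

In $n$ further steps, these agents can add to the state any vector of $\mathcal R_k$ that depends linearly on this information. In particular, they can cancel the effect of the pulses. So in some fixed time $t_k$ they can realize any map

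$$\Psi_k=A^{t_k}+\Theta_k,\qquad\operatorname{im}\Theta_k\subset\mathcal R_k,\quad\mathcal U_k\subset\ker\Theta_k.$$

Choose $\mathcal E\subset\mathcal R_k$ with $\mathcal W_k=\mathcal V_k\oplus\mathcal E$. Since $\mathcal W_k\cap\mathcal U_k=\mathcal V_k$, we have $\mathcal E\cap\mathcal U_k=\{0\}$. Let $\Theta_k=-A^{t_k}$ on $\mathcal E$, and let $\Theta_k=0$ on a complement of $\mathcal E$ that contains $\mathcal U_k$.

Then $\Psi_k$ preserves the chain and induces zero on $\mathcal W_k/\mathcal V_k$. It induces $A^{t_k}$ on every other successive quotient and on $\mathcal V_{\bar k}$. Hence $\Psi_{\bar k}\cdots\Psi_1$ is block triangular with stable diagonal blocks. Some power of it has norm at most $1/2$, which gives (b).

*Suppose (26) fails at $k$.* Consider the state modulo $\mathcal W_k$. The inputs of $I_k,\dots,I_{\bar k}$ do not affect it. The measurements of $I_1,\dots,I_{k-1}$ depend on the state only through it. It is thus a linear Gaussian system controlled and observed by those earlier agents alone.

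This quotient system is stabilizable from the noise. It is not detectable, since $\mathcal V_{k-1}/\mathcal W_k$ is unobservable and $A$ is not stable there. By (K2), its prediction covariances $\bar\Sigma_t$ satisfy $\operatorname{tr}\bar\Sigma_t\to\infty$. By (K1) and (4), every policy satisfies

$$\sum_{t<T}\operatorname{tr}\bar\Sigma_t\lesssim\sum_{t<T}E_0|x_t|^2\lesssim J_T(0,\gamma)+T.$$

This gives (a). The two cases exclude each other by (11). ∎
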